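# LAYER-WISE FORGETTING AS RATE AND DISTORTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layer of a neural network can keep its old responses by freezing the directions that old inputs occupy, but it must remember something about those inputs to find the directions. A recent theorem shows that exact protection at no extra cost in plasticity requires the inputs themselves, provided that representations can reorganize freely. We determine what is required when both error and loss of plasticity are allowed. For polynomially many Gaussian inputs and a random ReLU network of any fixed depth, we compute the exact high-dimensional limit of the smallest forgetting, as a function of the information stored and the number of directions frozen. The lower bound covers every stored statistic and needs no reorganization. It is attained by a buffer of noisy inputs, whose guarantee holds for every feature map with the same Hermite spectrum. Noisy replay is therefore asymptotically optimal, including the constant, even for frozen features. For one ReLU layer, forgetting ε costs $\frac12\log(1/\varepsilon)+O(1)$ nats per input coordinate with one frozen direction per memory. Polynomially many more directions can lower the coefficient to $\frac13$, and no further.

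## 1 INTRODUCTION

Training on new data changes the responses of a network to old data, often destructively (McCloskey & Cohen, 1989). Projection methods prevent this one layer at a time: they identify a subspace containing the old representations and forbid updates along it (Zeng et al., 2019; Saha et al., 2021). They spend two resources, the memory used to describe the subspace and the plasticity lost by freezing it.

Anonymous (2026, Thms. 3.2 and D.6) asked what such a method must remember. Call protection *tight* if it freezes exactly the span of the old representations. They proved that, when training can reach a point-separating family of feature maps, a statistic gives tight protection for every memory set if and only if it determines the past inputs. For frozen features, they showed that a stored span suffices. Their necessity theorem concerns zero error, no spare direction and a worst-case reorganization, and it gives no quantity of information. Can a learner that tolerates a small error, or freezes more directions, do better than replay?

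Existing quantitative bounds concern other settings. Knoblauch et al. (2020), as corrected by Knoblauch & Diethe (2026), and Chen et al. (2022) prove memory lower bounds for specially constructed task families. Li et al. (2025) trade the rank of a regularizer against risk in linear regression. The closest result is that of Xu (2026), who determines the bits needed for protective updates of linear regressors, up to logarithmic or constant factors. For nonlinear features, Iurada et al. (2025) show that the exact span of wide random features reveals training inputs, but do not consider a storage budget. To our knowledge, the trade-off between storage, plasticity and forgetting has not been determined for a nonlinear layer.

We determine it by treating protection as a rate–distortion problem. The answer is a staircase in the polynomial degree of the features. One of its thresholds is the degree barrier of kernel methods (Ghorbani et al., 2021). The other counts how many factors of a feature the learner can afford not to know. The lower bound rests on the dimensional Talagrand inequality of Bolley et al. (2018); see Bai et al. (2020) for related uses of transport in information theory.

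We make the following contributions:

- We compute the limiting optimal forgetting at every storage rate and every non-critical polynomial budget of frozen directions (Thm. 3.2). When there are at least as many memories as input dimensions, the width need only exceed this budget by logarithmic factors.
- We show that noisy replay attains the optimum, so that reorganization which preserves the Hermite spectrum costs no additional information.
- We extend the law to arbitrary corrections of the update (Cor. 3.4). At infinite width, we also solve the problem with plasticity measured on fresh inputs and no limit on dimension (Thm. 3.5).

## 2 FRAMEWORK: STORAGE, PROTECTION, AND LEAKAGE

### 2.1 The Three Quantities

The memories $A=(x^1,\dots,x^P)$ are i.i.d. $\mathcal N(0,\mathbb I_d/d)$, and $\bar x=x/\|x\|$. The lower layers compute a map $f:\mathbb R^d\to\mathcal F$ into a separable Hilbert space. This map does not depend on $A$, and $\mathbb E\|f(x)\|^2<\infty$. A learner is described as follows.

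1. **Storage.** It retains an arbitrary random variable ω in a standard Borel space, which includes its random seeds. It has *rate* $R$ if $I(A;\omega)\le RPd$, in nats. A memory of $B$ bits has $I(A;\omega)\le B\log 2$.
2. **Protection.** From ω and $f$ it chooses a closed subspace $V\subseteq\mathcal F$. Updates of the next layer must satisfy $\Delta W\,\Pi_V=0$.
3. **Leakage.** Its forgetting is
$$\mathcal L=\mathbb E\,\frac1P\sum_{\mu=1}^P\|\Pi_V^\perp f(x^\mu)\|^2. \tag{1}$$

Each term of (1) is the largest value of $\|\Delta Wf(x^\mu)\|^2$ over allowed updates of Frobenius norm at most one. Tight protection has $\dim V\le P$ and $\mathcal L=0$. We write $\mathcal L_f^*(R,r)$ for the infimum of $\mathcal L$ over learners of rate $R$ with $\dim V\le r$. Computation is unrestricted.

Let $f=\sum_k f_k$ be the decomposition by Hermite degree, and let $f_{>s}=\sum_{k>s}f_k$. The *spectrum* of $f$ is the sequence $a_k(f)=\mathbb E\|f_k(x)\|^2$. Put $N_b=\binom{d+b}{b}$ for $b\ge0$, and $N_b=0$ for $b<0$.

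*Noisy replay* passes each input through the classical Gaussian test channel (Cover & Thomas, 2006). For noise levels $D_\mu\in(0,1]$, it stores
$$u^\mu=\sqrt{1-D_\mu}\,x^\mu+\sqrt{D_\mu}\,\xi^\mu,\qquad \xi^\mu\sim\mathcal N(0,\mathbb I_d/d)\ \text{independent}. \tag{2}$$
This costs $\frac d2\sum_\mu\log(1/D_\mu)$ nats. The choice $D_\mu=1$ discards memory μ.

**Proposition 2.1** (Noisy Replay). *For every $f$ and all integers $s\ge0$ and $b$, the buffer (2) determines a subspace with $\dim V\le N_s+PN_b$ and*
$$\mathcal L\le\frac1P\sum_\mu\sum_{k>s}a_k(f)\,\Pr[\mathrm{Bin}(k,D_\mu)>b].$$

See App. A for the proof. The same buffer serves every $f$, so it can be written before the representation is known.

Its cost can also be paid in actual bits. With a shared seed independent of the input, any channel of mutual information $I$ bits can be simulated exactly by a prefix code of expected length at most $I+\log_2(I+1)+5$ (Li & El Gamal, 2018).

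### 2.2 Extension to Deep Networks

Our lower bound applies to maps whose kernel is nearly rotation invariant. Fix
$$\kappa(t)=\sum_{k\ge0} a_kt^k,\qquad a_k\ge0,\qquad \sum_k a_k=1.$$
For unit vectors, let $\Delta(x,y)=\langle f(x),f(y)\rangle-\kappa(\langle x,y\rangle)$. Let $\bar\Delta(y)$ be its mean over uniform $x$, and put $\tilde\Delta(x,y)=\Delta(x,y)-\bar\Delta(y)$. Define
$$\delta_0^2=\mathbb E\|f(x)-f(\bar x)\|^2,\qquad \delta_1=\sup|\Delta|,\qquad \delta_2^2=\mathbb E\sup_{\|y\|=1}\frac1P\sum_\mu\tilde\Delta(\bar x^\mu,y)^2.$$

**Definition 2.2** (Isotropy). A sequence of maps, continuous on the sphere, is *κ-isotropic* at budget $r$ if $\delta_0$, $\delta_1$ and $\sqrt r\,\delta_2$ tend to zero as $d\to\infty$.

Consider a ReLU network of width $m$ and fixed depth $L$, with independent standard Gaussian weights:
$$f^{(0)}(x)=x,\qquad f^{(l)}(x)=\sqrt{2/m}\,\big(W_lf^{(l-1)}(x)\big)_+ .$$
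Its limiting kernel is the $L$-fold composition $\kappa_L$ of
$$\kappa_1(t)=\frac t2+\frac{\sqrt{1-t^2}+t\arcsin t}{\pi}$$
(Cho & Saul, 2009; Daniely et al., 2016). The Taylor coefficients of $\kappa_L$ are nonnegative and sum to one, and infinitely many are positive.

**Proposition 2.3** (Deep ReLU Networks Are Isotropic). *Let $m/\log m\gg d$. With probability tending to one, $f^{(L)}$ satisfies, for $\kappa=\kappa_L$,*
$$\delta_0^2\le \frac {C_L}d,\qquad \delta_1^2\le \frac{C_L\,d\log m}{m},\qquad \delta_2^2\le \frac{C_L\log^2m}{m}\Big(1+\frac dP\Big).$$
*On these events it is $\kappa_L$-isotropic whenever $m/\log^2m\gg d+r+rd/P$.*

The proof is in App. C. For $r\ge P\ge d$, the condition reads $m/\log^2m\gg r$. This is optimal up to logarithms, because a layer of width $m\le r$ can be frozen entirely.

## 3 FORGETTING UNDER AN INFORMATION BUDGET

**Assumption 3.1** (Polynomial Scaling). As $d\to\infty$, $P=d^{\alpha+o(1)}$ and $r=d^{\gamma+o(1)}$, with $\alpha\ge0$ and $\gamma>0$. Neither γ nor $\gamma-\alpha$ is a positive integer. If $\gamma=\alpha$, then $r\ge P$.

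Put $s=\lfloor\gamma\rfloor$ and $b=\lfloor\gamma-\alpha\rfloor$, and define
$$\varphi(R)=\sum_{k>s}a_k\Pr\big[\mathrm{Bin}(k,e^{-2R})>b\big]. \tag{3}$$
Let Φ be the largest convex function below φ on $[0,\infty)$.

**Theorem 3.2** (Exact Requirements for Retention). *Under Assumption 3.1, fix $R>0$ and let $f$ be κ-isotropic.*

*(a) Necessity. Every sequence of learners of rate $R$ with $\mathbb E\dim V=O(r)$ has $\liminf\mathcal L\ge\Phi(R)$.*

*(b) Sufficiency under reorganization. There is a noisy replay buffer of rate $R$, with at most two noise levels, that has the following property. For every sequence of maps $g$ with $\sum_k|a_k(g)-a_k|\to0$, isotropic or not, it yields subspaces with $\dim V\le r$ and $\limsup\mathcal L\le\Phi(R)$. The sequence $f$ is one such sequence.*

*Consequently,*
$$\lim_{d\to\infty}\mathcal L_f^*(R,r)=\Phi(R).$$

Proofs are in Apps. A and B. For the networks of Prop. 2.3, the limit holds in probability over the weights.

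To read (3), think of a feature of degree $k$ as a product of $k$ copies of the input. Each copy has a known part and an unknown part, the latter of variance $e^{-2R}$. Terms with $i$ unknown factors sweep about $d^i$ directions per memory, so they can be protected when $Pd^i\lesssim r$. A whole degree can be protected without any information when $d^k\lesssim r$. Part (a) says that no joint encoding of the memories does better.

**Corollary 3.3** (The Price of Small Forgetting). *In the setting of Thm. 3.2:*

*(i) If κ is not a polynomial, then $\mathcal L\to0$ requires $I(A;\omega)/(Pd)\to\infty$. A statistic with $I(A;\omega)=o(Pd)$ has $\liminf\mathcal L\ge\sum_{k>s}a_k$, the value attained by storing nothing.*

*(ii) For $\kappa=\kappa_1$, the least rate with $\Phi(R)\le\varepsilon$ is, as $\varepsilon\to0$,*
$$\tfrac12\log(1/\varepsilon)+O(1)\quad\text{if }b=0,\qquad\qquad \tfrac13\log(1/\varepsilon)+O(1)\quad\text{if }b\ge1.$$

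*(iii) If $b=0$, $s\ge1$ and $\varphi(0)>0$, there is a precision $R_*>0$ such that, for every $R\le R_*$, it is optimal to keep a fraction $R/R_*$ of the memories at rate $R_*$ and discard the rest.*

By (i), once $\alpha>1$, the input second-moment matrix stored with $O(\log d)$ bits per entry is asymptotically worth nothing. Part (iii) settles, in this model, the choice between quantity and quality of stored examples that Wang et al. (2022) study for images.

For example, take one ReLU layer and $r=P=d^{\alpha+o(1)}$ with $1<\alpha<2$. Then
$$\varphi(R)=\frac12-\frac{\sqrt{1-t^2}+t\arcsin t}{\pi},\qquad t=1-e^{-2R}.$$
Numerically, $R_*\approx0.68$ nats, or about one bit per coordinate.

### 3.1 Other Corrections and Other Measures of Plasticity

A learner need not use a projection. It may correct each requested step nonlinearly, after seeing that step. The law is unchanged.

**Corollary 3.4** (Arbitrary Corrections). *In Thm. 3.2, let $\mathcal F=\mathbb R^m$. A row of weights is asked to move by $w\sim\mathcal N(0,\mathbb I_m)$, independent of $(A,\omega)$. The learner moves it by $w+c(\omega,w)$, where $c$ is any measurable function with $\mathbb E\|c\|^2\le r$. Over learners of rate $R$, the infimum of*
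$$\mathbb E\,\frac1P\sum_\mu\langle w+c,f(x^\mu)\rangle^2$$
*tends to $\Phi(R)$.*

One can also measure plasticity by the part of a fresh input that is frozen, as in Thm. D.6(a) of Anonymous (2026). Let $P=d^{\alpha+o(1)}$ with $\alpha>0$ not an integer, and now put $s=\lfloor\alpha\rfloor$. Call a sequence of learners *lossless* if $\mathbb E\|\Pi_Vf_{>s}(x)\|^2\to0$ for a fresh input $x$. The dimension of $V$ may be infinite.

**Theorem 3.5** (No Limit on Dimension). *Suppose that $\Delta\equiv0$ and $\delta_0\to0$, as for an infinitely wide ReLU network. Then tight protection is lossless. Among lossless learners of rate $R>0$, the smallest asymptotic leakage is the value at $R$ of the largest convex function below*
$$\varphi^\circ(R)=\sum_{k>s}a_k\Pr\big[\mathrm{Bin}(k,1-e^{-2R})\le s\big].$$

Both results are proved in App. D, together with Cor. 3.3.

## 4 DISCUSSION

The requirement that a learner keep its past inputs holds in a quantitative form. In our model, every level of forgetting has an exact price in information, and noisy replay pays that price. The price is due even when the features never move. A stored span can replace replay for a frozen layer, but it cannot be asymptotically cheaper.

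The same lower bound holds under lazy training. Replacing $f$ by a data-dependent map that is $o(1)$-close in mean square on the memories changes $\sqrt{\mathcal L}$ by $o(1)$. Any trained weights used to choose $V$ then count as part of ω.

Our results have limits. They concern Gaussian inputs in high dimension, whereas the qualitative theorem of Anonymous (2026) allows arbitrary memory sets. They measure layer-wise leakage rather than task accuracy. The lower bound requires isotropy, and Thm. 3.5 requires infinite width. The critical scalings, such as $r\asymp Pd$, remain open.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## A PROOFS ON NOISY REPLAY

### A.1 Proof of Proposition 2.1

Let $h_{\mathbf n}$, $\mathbf n\in\mathbb N^d$, be the orthonormal Hermite basis for $\mathcal N(0,\mathbb I_d/d)$. Write $f=\sum c_{\mathbf n}h_{\mathbf n}$ with $c_{\mathbf n}\in\mathcal F$.

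Fix a memory and drop its index. The vector $z=\sqrt D\,x-\sqrt{1-D}\,\xi$ is independent of $u$ and has the same law, and $x=\sqrt{1-D}\,u+\sqrt D\,z$. The Hermite addition formula gives
$$h_{\mathbf n}(x)=\sum_{\mathbf i\le\mathbf n}\sqrt{p(\mathbf i\mid\mathbf n)}\;h_{\mathbf n-\mathbf i}(u)\,h_{\mathbf i}(z),\qquad p(\mathbf i\mid\mathbf n)=\prod_l\binom{n_l}{i_l}D^{i_l}(1-D)^{n_l-i_l}.$$
Under $p(\cdot\mid\mathbf n)$, the total $|\mathbf i|$ has law $\mathrm{Bin}(|\mathbf n|,D)$.

Define
$$v_{\mathbf i}(u)=\mathbb E_z\big[f_{>s}(\sqrt{1-D}\,u+\sqrt D\,z)\,h_{\mathbf i}(z)\big].$$
Let $V$ be spanned by the $N_s$ vectors $c_{\mathbf n}$ with $|\mathbf n|\le s$ and, for each memory, the $N_b$ vectors $v_{\mathbf i}(u)$ with $|\mathbf i|\le b$. Modulo $V$, the vector $f(x)$ equals
$$\sum_{|\mathbf n|>s}\ \sum_{\mathbf i\le\mathbf n,\ |\mathbf i|>b}c_{\mathbf n}\sqrt{p(\mathbf i\mid\mathbf n)}\;h_{\mathbf n-\mathbf i}(u)\,h_{\mathbf i}(z).$$
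The products $h_{\mathbf n-\mathbf i}(u)h_{\mathbf i}(z)$ are orthonormal for distinct pairs $(\mathbf n,\mathbf i)$. The expected squared norm of this sum is therefore $\sum_{k>s}a_k(f)\Pr[\mathrm{Bin}(k,D)>b]$. □

### A.2 Proof of Theorem 3.2(b)

**Lemma A.1** (Convergence of the Spectrum). *If $\delta_0,\delta_1\to0$, then $\sum_k|a_k(f)-a_k|\to0$.*

*Proof.* Let $x,x'$ be Gaussian inputs with correlation $t\in[0,1]$. Then $\langle\bar x,\bar x'\rangle\to t$ in probability. By Mehler's formula,
$$\sum_ka_k(f)\,t^k=\mathbb E\langle f(x),f(x')\rangle=\mathbb E\,\kappa(\langle\bar x,\bar x'\rangle)+o(1)\longrightarrow\kappa(t).$$
The continuity theorem for generating functions gives $a_k(f)\to a_k$. The case $t=1$ gives convergence of the total mass, so Scheffé's lemma applies. □

The function φ is bounded and continuous. Its convex minorant Φ is bounded, hence nonincreasing, and
$$\Phi(R)=\min\{\mathbb E\varphi(\rho):\ \rho\ge0\text{ takes at most two values},\ \mathbb E\rho\le R\}. \tag{4}$$
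The formula with an infimum follows from Carathéodory's theorem. The minimum is attained because the admissible laws form a tight, weakly closed set.

Draw $\rho_\mu$ i.i.d. from a minimizer of (4), independently of $A$, and use $D_\mu=e^{-2\rho_\mu}$. The buffer, with its noise levels, has $I(A;\omega)=Pd\,\mathbb E\rho\le RPd$. For any map $g$, Prop. 2.1 gives
$$\mathcal L\le\Phi(R)+\sum_k|a_k(g)-a_k|.$$

It remains to check the dimension. Since $s<\gamma$, we have $N_s=o(r)$. If $\gamma\ne\alpha$, Assumption 3.1 also gives $PN_b=o(r)$. If $\gamma=\alpha$, then $N_b=1$ and $N_s=o(P)$. In that case we omit the vectors of the first $N_s$ memories. The dimension becomes at most $P\le r$, and the bound on the leakage grows by at most $(N_s/P)\,\mathbb E\|g(x)\|^2=o(1)$.

By Lemma A.1, the argument applies to $g=f$. □

## B THE LOWER BOUND: THEORY AND PROOFS

An arbitrary statistic does not split a memory into a known part and independent noise. We obtain a substitute for the noise by transporting the posterior of a memory to the uniform law. We then show that a small subspace cannot capture tensors with many factors of the transported point.

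**Notation.** Let σ be the uniform law on the unit sphere. Let $U$ be uniform on $\{1,\dots,P\}$ and independent of $(A,\omega)$, and put $X=\bar x^U\sim\sigma$. Since $X$ is independent of $U$ and the memories are independent,
$$I(X;\omega)\le I(X;\omega\mid U)=\frac1P\sum_\mu I(\bar x^\mu;\omega)\le\frac{I(A;\omega)}P\le Rd. \tag{5}$$

A prime denotes a conditionally independent copy given ω. We may draw $X'$ from ω alone, so that $U$ is independent of $(A,X')$. Hence, for continuous $J\ge0$,
$$\mathbb E\,J(X,X')\le\mathbb E\sup_{\|y\|=1}\frac1P\sum_\mu J(\bar x^\mu,y). \tag{6}$$

Let $S_k$ be the projector of $(\mathbb R^d)^{\otimes k}$ onto the symmetric tensors $\mathrm{Sym}^k$. On the sphere, the map
$$\psi(x)=\big(\sqrt{a_k}\,x^{\otimes k}\big)_{k\ge0}\in\mathcal H=\bigoplus_k\mathrm{Sym}^k$$
has kernel κ. For a closed subspace $V$ of a Hilbert space containing $\mathcal H$, let $M_k=S_k^*\Pi_VS_k$, an operator on $(\mathbb R^d)^{\otimes k}$. Then $0\preceq M_k\preceq\mathbb I$, and $\|M_k\|_F^2\le\operatorname{tr}M_k\le\dim V$.

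Standard concentration inequalities are used as stated in Vershynin (2018).

### B.1 Transport, Overlaps, and Tensor Geometry

**Lemma B.1** (Transport). *If $\mathrm{KL}(\nu\|\sigma)=\rho d<\infty$, there is a coupling of $Y\sim\nu$ and $Z\sim\sigma$ with $\mathbb E\langle Y,Z\rangle\ge e^{-\rho}-3/\sqrt d$.*

*Proof.* We use the following case of Bolley et al. (2018, Thm. 2.1). If λ is a law on $\mathbb R^d$ with $\int\|x\|^2d\lambda=d$, then
$$W_2^2\big(\lambda,\mathcal N(0,\mathbb I_d)\big)\le 2d\Big(1-e^{-\mathrm{KL}(\lambda\|\mathcal N(0,\mathbb I_d))/d}\Big).$$
Let χ be distributed as the norm of $\mathcal N(0,\mathbb I_d/d)$ and independent of $Y$. Then $\tilde Y=\chi Y$ has second moment one and relative entropy $\rho d$ with respect to that Gaussian. After rescaling, the inequality gives a coupling with $\tilde Z\sim\mathcal N(0,\mathbb I_d/d)$ such that $\mathbb E\langle\tilde Y,\tilde Z\rangle\ge e^{-\rho}$.

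Now normalize both vectors. Each moves by at most $\sqrt{2/d}$ in $L^2$, because $\mathbb E(\chi-1)^2\le\mathbb E(\chi^2-1)^2=2/d$. The expected inner product changes by at most $2\sqrt{2/d}$. □

**Lemma B.2** (Overlaps). *Let $Z\sim\sigma$ be independent of ω, with arbitrary dependence on $(\omega,X)$. Let $(X',Z')$ be a conditionally independent copy of $(X,Z)$ given ω. For integers $i,j\ge0$ and $\eta\in(0,1)$,*
$$\mathbb E\big[\langle Z,Z'\rangle^{2i}\langle X,X'\rangle^{2j}\big]\le C_{i,j,\eta}\,d^{-i}\big(d^{-j}+P^{\eta-1}\big).$$

*Proof.* Let $G$ be the standard Gaussian matrix with rows $\sqrt d\,x^\mu$, and let $p\ge2$ be real. The Chevet–Gordon inequality (Gordon, 1985) gives
$$\mathbb E\|G\|_{2\to p}\le\sqrt d+\mathbb E\|\zeta\|_p\le\sqrt d+C_pP^{1/p},\qquad \zeta\sim\mathcal N(0,\mathbb I_P).$$
This norm is 1-Lipschitz in $G$, so Gaussian concentration gives $\mathbb E\|G\|_{2\to p}^p\le C_p(d^{p/2}+P)$.

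Given the directions of its rows, $G$ has conditional mean with rows $c_d\sqrt d\,\bar x^\mu$, where $c_d$ is bounded below by a positive constant. Jensen's inequality and (6) therefore yield
$$\mathbb E|\langle X,X'\rangle|^p\le C_p\big(d^{-p/2}+P^{-1}\big).$$

The vectors $Z$ and $Z'$ are independent and uniform, so $\mathbb E|\langle Z,Z'\rangle|^q\le C_qd^{-q/2}$ for all $q\ge0$. This proves the case $j=0$. For $j\ge1$, apply Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$, taking $q=2i/\eta$ and $p=2j/(1-\eta)$. □

Fix integers $(b_k)_{k\ge0}$ and $K$. Call $(k,i)$ *exposed* if $a_k>0$, $0\le i\le k$ and $i>b_k$. Put
$$F(t)=\sum_{k\le K}a_k\Pr[\mathrm{Bin}(k,t)>b_k].$$
This function is nondecreasing and $K$-Lipschitz on $[0,1]$.

**Lemma B.3** (Tensor Geometry). *For all unit vectors $x,z$ and every $V$,*
$$\|\Pi_V^\perp\psi(x)\|^2\ge F(\langle x,z\rangle^2)-\mathcal E(x,z),$$
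*where*
$$\mathcal E(x,z)=C_K\sum_{\substack{(k,i)\text{ exposed}\\k\le K}}\big\|\Pi_VS_k(z^{\otimes i}\otimes x^{\otimes(k-i)})\big\|.$$

*Proof.* Write $x=cz+y$, with $c=\langle x,z\rangle$ and $y\perp z$. Then
$$x^{\otimes k}=\sum_{i=0}^k\binom ki c^i\,S_k\big(z^{\otimes i}\otimes y^{\otimes(k-i)}\big). \tag{7}$$
The terms are orthogonal, with squared norms $\binom ki c^{2i}(1-c^2)^{k-i}$.

Let $e$ be the part of $\psi(x)$ formed by the exposed terms with $k\le K$. Then $\|e\|^2=F(c^2)$ and $\|\psi(x)-e\|^2=1-F(c^2)$. Therefore
$$\|\Pi_V\psi(x)\|^2\le\Big(\sqrt{1-F(c^2)}+\|\Pi_Ve\|\Big)^2\le1-F(c^2)+3\|\Pi_Ve\|.$$
Finally, substitute $y=x-cz$ in $e$. This can only increase the number of factors $z$, so every resulting term is exposed. The coefficients are bounded in terms of $K$. □

### B.2 The Bound for Tensor Features

**Proposition B.4.** *Let ω have rate $R>0$, let $V=V(\omega)$, and put $r_k=\mathbb E\operatorname{tr}M_k$. Suppose that, for some $\eta\in(0,1)$ and every exposed pair $(k,i)$,*
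$$r_k\big(d^{-k}+d^{-i}P^{\eta-1}\big)\to0. \tag{8}$$
*Then $\liminf\mathbb E\|\Pi_V^\perp\psi(X)\|^2\ge\Psi(R)$, where Ψ is the largest convex function below*
$$\rho\mapsto\sum_ka_k\Pr[\mathrm{Bin}(k,e^{-2\rho})>b_k].$$

*Proof.* Fix $K$ and $\varepsilon\in(0,1)$. Let $\ell=\|\Pi_V^\perp\psi(X)\|^2\in[0,1]$, and round it to $T=\varepsilon\lfloor\ell/\varepsilon\rfloor$.

*Step 1: transport the posterior.* Define the random variable
$$\rho=d^{-1}\,\mathrm{KL}\big(\mathrm{law}(X\mid\omega,T)\,\|\,\sigma\big).$$
The variable $T$ takes at most $1+1/\varepsilon$ values. By (5),
$$\mathbb E\rho=d^{-1}I(X;\omega,T)\le R+d^{-1}\log(1+1/\varepsilon). \tag{9}$$
Given $(\omega,T)$, couple $X$ with $Z\sim\sigma$ so as to maximize the expected inner product. Optimal couplings can be chosen measurably (Villani, 2009, Cor. 5.22). Then $Z$ is independent of $(\omega,T)$. For $d\ge36/\varepsilon^2$, Lemma B.1 gives
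$$\mathbb E[\langle X,Z\rangle\mid\omega,T]\ge e^{-\rho}-\varepsilon/2. \tag{10}$$

*Step 2: the error term vanishes.* For an exposed pair, let $v=Z^{\otimes i}\otimes X^{\otimes(k-i)}$. The operator $M_k$ is a function of ω, so Cauchy–Schwarz gives
$$\mathbb E\|\Pi_VS_kv\|^2=\mathbb E\big\langle M_k,\mathbb E[vv^\top\mid\omega]\big\rangle_F\le\big(r_k\,\mathbb E\langle v,v'\rangle^2\big)^{1/2}.$$
This tends to zero by Lemma B.2 and (8). There are finitely many exposed pairs with $k\le K$, so $\mathbb E\,\mathcal E(X,Z)\to0$.

*Step 3: use a well-aligned event.* Put $\theta=e^{-\rho}-\varepsilon$ and $B=\{\langle X,Z\rangle\ge\theta\}$. Since $\theta\ge-1$, we have $\langle X,Z\rangle\le\theta+2\cdot\mathbf 1_B$. Together with (10), this gives
$$\Pr(B\mid\omega,T)\ge\varepsilon/4.$$
On $B$, Lemma B.3 and the monotonicity of $F$ give
$$T+\varepsilon\ge\ell\ge F(\theta_+^2)-\mathcal E(X,Z).$$
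Both $T$ and θ are functions of $(\omega,T)$. Averaging this inequality over $B$, conditionally on $(\omega,T)$, yields
$$T+\varepsilon\ge F(\theta_+^2)-\frac4\varepsilon\,\mathbb E[\mathcal E(X,Z)\mid\omega,T].$$

*Step 4: average over the local rate.* We have $|\theta_+^2-e^{-2\rho}|\le2\varepsilon$ and $F(e^{-2\rho})\ge\Psi(\rho)-\sum_{k>K}a_k$. By Step 2 and Jensen's inequality,
$$\mathbb E\ell\ge\mathbb ET\ge\Psi(\mathbb E\rho)-\sum_{k>K}a_k-(2K+1)\varepsilon-o(1).$$
The function Ψ is bounded and convex, hence nonincreasing and continuous at $R>0$. Use (9), and let $d\to\infty$, then $\varepsilon\to0$, then $K\to\infty$. □

### B.3 Proof of Theorem 3.2(a)

We transfer a learner for $f$ to the tensor features. Condition on ω, let ν be the law of $X$, and let $n=\dim V$. The operators
$$\Sigma_f=\int f(x)f(x)^\top d\nu,\qquad \Sigma_\psi=\int\psi(x)\psi(x)^\top d\nu$$
have the same nonzero eigenvalues as the integral operators on $L^2(\nu)$ with kernels $\langle f(x),f(y)\rangle$ and $\kappa(\langle x,y\rangle)$. Their traces differ by at most $\delta_1$.

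The two kernels differ by $\bar\Delta(y)+\tilde\Delta(x,y)$. The first summand defines an operator of rank at most one and norm at most $\delta_1$. Hence, for every orthogonal projector Π of rank at most $n$ on $L^2(\nu)$,
$$|\operatorname{tr}(\Pi\Delta)|\le\delta_1+\sqrt n\,\|\tilde\Delta\|_{L^2(\nu\otimes\nu)}.$$
By Ky Fan's principle, the sums of the $n$ largest eigenvalues of $\Sigma_f$ and $\Sigma_\psi$ differ by at most this amount.

Let $V'\subseteq\mathcal H$ be spanned by $n$ leading eigenvectors of $\Sigma_\psi$. By (6), $\mathbb E\|\tilde\Delta\|_{L^2(\nu\otimes\nu)}^2\le\delta_2^2$. Taking expectations gives
$$\mathbb E\|\Pi_{V'}^\perp\psi(X)\|^2\le\mathbb E\|\Pi_V^\perp f(X)\|^2+2\delta_1+\sqrt{\mathbb En}\,\delta_2\le\big(\sqrt{\mathcal L}+\delta_0\big)^2+o(1).$$

Apply Prop. B.4 to $V'$, with $b_k=k$ for $k\le s$ and $b_k=b$ for $k>s$. Then $\Psi=\Phi$ and $r_k=O(r)$. Exposed pairs have $k\ge s+1$ and $i\ge b+1$, so the left side of (8) is at most
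$$d^{\gamma-s-1+o(1)}+d^{\gamma-\alpha-b-1+\alpha\eta+o(1)}.$$
Both exponents are negative for small η. Hence $\liminf\mathcal L\ge\Phi(R)$. □

## C FINITE WIDTH AND DEPTH

We prove Prop. 2.3. Constants depend only on $L$. Let $\mathcal N$ be a $1/m$-net of the sphere with at most $(3m)^d$ points, and put $t=C_0\sqrt{d\log m/m}\to0$.

**Lipschitz bounds.** With probability tending to one, $\|W_l\|\le3\sqrt m$ for all $l$. Each $f^{(l)}$ is then $C$-Lipschitz and vanishes at zero, which gives $\delta_0^2\le C/d$. Write
$$G_l(u,v)=\langle f^{(l)}(u),f^{(l)}(v)\rangle,\qquad \Delta_l(u,v)=G_l(u,v)-\kappa_l(\langle u,v\rangle),$$
where $\kappa_0$ is the identity, so that $\Delta_0=0$. Since $\kappa_1$ is 1-Lipschitz, each $\Delta_l$ is $C$-Lipschitz on pairs of unit vectors.

**The noise of one layer.** Let $\Gamma(y_1,y_2,y_3)=\sqrt{y_1y_2}\,\kappa_1(y_3/\sqrt{y_1y_2})$, and define
$$E_l(u,v)=G_l(u,v)-\Gamma\big(G_{l-1}(u,u),G_{l-1}(v,v),G_{l-1}(u,v)\big).$$
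Condition on the lower layers, and let $p=f^{(l-1)}(u)$ and $q=f^{(l-1)}(v)$. Then $E_l(u,v)$ is the centred average of $m$ independent copies of $2\langle w,p\rangle_+\langle w,q\rangle_+$, with $w$ standard Gaussian.

This variable has subexponential norm at most $C\|p\|\|q\|$. The difference between the variables for $(p,q)$ and $(p',q')$ has subexponential norm at most $C(\|p-p'\|\|q\|+\|p'\|\|q-q'\|)$. By Bernstein's inequality, each centred average exceeds $t$ times the corresponding bound with probability at most $2e^{-cmt^2}$.

Take $C_0$ large and a union bound over $\mathcal N^4$ and the layers. With probability tending to one, every $E_l$ is bounded by $Ct$ and is $Ct$-Lipschitz on $\mathcal N^2$.

**Propagation through depth.** We have
$$\Delta_l(u,v)=E_l(u,v)+\Gamma(y+e)-\Gamma(y),$$
where
$$y=\big(1,1,\kappa_{l-1}(\langle u,v\rangle)\big),\qquad e=\big(\Delta_{l-1}(u,u),\Delta_{l-1}(v,v),\Delta_{l-1}(u,v)\big).$$
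Three statements follow by induction on $l$.

1. *$|\Delta_l|\le Ct$ on $\mathcal N^2$.* Indeed, Γ is Lipschitz on the set where $y_1,y_2\in[\frac12,2]$ and $y_3^2\le y_1y_2$.
2. *The map $u\mapsto\Delta_l(u,u)$ is $Ct$-Lipschitz on $\mathcal N$.* Indeed, $\Delta_l(u,u)=\Delta_{l-1}(u,u)+E_l(u,u)$.
3. *$\Delta_l$ is $Ct$-Lipschitz on the pairs in $\mathcal N^2$ with $|\langle u,v\rangle|\le\frac23$.* The function $\kappa_1$ maps $[-1,1)$ into $[0,1)$, so on these pairs $y_3$ stays in a fixed compact subinterval of $(-1,1)$. Near such points, Γ has bounded first and second derivatives. Write
$$\Gamma(y+e)-\Gamma(y)=\int_0^1\langle\nabla\Gamma(y+\lambda e),e\rangle\,d\lambda.$$
Here $y$ is $C$-Lipschitz, while $e$ is bounded by $Ct$ and is $Ct$-Lipschitz. The integral is therefore $Ct$-Lipschitz.

Statement 1 gives $\delta_1\le Ct+C/m$, which is the claimed bound on $\delta_1$.

**Averaging over the memories.** Fix the weights and a point $v\in\mathcal N$, and write $\Delta=\Delta_L$. By statement 3, the restriction of $\Delta(\cdot,v)$ to $\{u\in\mathcal N:|\langle u,v\rangle|\le\frac23\}$ extends to a $Ct$-Lipschitz function $g_v$ on the sphere. By statement 1, $|g_v|\le Ct$.

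If $|\langle x,v\rangle|\le\frac12$, comparison with a nearest net point gives $|\Delta(x,v)-g_v(x)|\le C/m\le Ct/\sqrt d$. For other $x$, the difference is at most $Ct$. Thus, for every unit $x$,
$$|\Delta(x,v)-g_v(x)|\le Ct\big(d^{-1/2}+|\langle x,v\rangle|\big).$$
By concentration on the sphere, $g_v(x)-\mathbb Eg_v$ and the right side both have subgaussian norm at most $Ct/\sqrt d$ under σ. Hence, with $\tau^2=C\log m/m$,
$$\mathbb E_{x\sim\sigma}\exp\big(\tilde\Delta(x,v)^2/\tau^2\big)\le2.$$
The memories are independent, so Jensen's inequality gives
$$\mathbb E\max_{v\in\mathcal N}\sum_\mu\tilde\Delta(\bar x^\mu,v)^2\le\tau^2\log\big(|\mathcal N|\,2^P\big)\le\tau^2\big(d\log(3m)+P\big).$$
Replacing $v$ by a unit vector within distance $1/m$ changes $\tilde\Delta$ by at most $C/m$. Dividing by $P$ gives the bound on $\delta_2$. □

## D CONSEQUENCES AND EXTENSIONS

### D.1 Proof of Corollary 3.3

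(i) If κ is not a polynomial, choose $k>s$ with $a_k>0$. Since $s\ge b$, we have $\varphi(R)\ge a_ke^{-2kR}$. The right side is convex, so $\Phi(R)>0$ for every finite $R$. Theorem 3.2(a), applied along subsequences, then rules out a bounded rate.

For the second claim, (4) and Markov's inequality give $\Phi(R)\to\varphi(0)=\sum_{k>s}a_k$ as $R\downarrow0$.

(ii) For $k>b\ge0$ and $D\in(0,1]$,
$$\Pr[\mathrm{Bin}(k,D)>b]\asymp\min(1,kD)^{b+1},$$
with constants depending on $b$. The upper bound is a union bound. For the lower bound, form $b+1$ disjoint groups of $\lfloor k/(b+1)\rfloor$ trials and require a success in each.

Since $\kappa_1'(t)=\frac12+\frac1\pi\arcsin t$, we have $a_k\asymp k^{-5/2}$ for even $k\ge2$ and $a_k=0$ for odd $k\ge3$. Split the sum (3) at $k=1/D$, where $D=e^{-2R}$. This gives $\varphi\asymp e^{-2R}$ if $b=0$, and $\varphi\asymp e^{-3R}$ if $b\ge1$. Exponentials are convex, so Φ obeys the same estimates.

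(iii) Here
$$\varphi(0)-\varphi(R)=\sum_{k>s}a_k(1-e^{-2R})^k.$$
This is positive for $R>0$, bounded, and $O(R^2)$ at zero. Its ratio to $R$ therefore attains a maximum λ at some $R_*\in(0,\infty)$. The line $\varphi(0)-\lambda R$ lies below φ and meets it at $0$ and $R_*$. It thus equals Φ on $[0,R_*]$, and the stated mixture attains (4). □

### D.2 Proof of Corollary 3.4

The correction $c=-\Pi_Vw$ has $\mathbb E\|c\|^2=\mathbb E\dim V$ and forgetting exactly $\mathcal L$. Theorem 3.2(b) gives the upper bound.

For the lower bound, let $\Sigma=\mathbb E[f(x^U)f(x^U)^\top\mid\omega]$. The forgetting of a general correction is $\mathcal D=\mathbb E\|\Sigma^{1/2}(w+c)\|^2$.

Fix $\varepsilon>0$, and let $V$ be spanned by the eigenvectors of Σ with eigenvalue above $\varepsilon^2/r$. Then $\mathbb E\dim V\le r\varepsilon^{-2}\,\mathbb E\|f(x)\|^2=O(r)$, and
$$\|\Sigma^{1/2}\Pi_V^\perp w\|\le\|\Sigma^{1/2}(w+c)\|+\varepsilon r^{-1/2}\|c\|.$$
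The mean square of the left side is the leakage of $V$. Hence $\sqrt{\mathcal L}\le\sqrt{\mathcal D}+\varepsilon$. Apply Thm. 3.2(a), and let $\varepsilon\to0$. □

### D.3 Proof of Theorem 3.5

For any given learner, replacing $f(x)$ by $f(\bar x)$ changes the leakage and the fresh-input loss by $o(1)$. Since $\Delta\equiv0$, we may then identify $f(x)$ isometrically with $\psi(\bar x)$. Let $\mathcal H_0\subseteq\mathcal H$ be the closed span of these vectors. We regard $\mathcal F$ and $\mathcal H$ as subspaces of one Hilbert space, both containing $\mathcal H_0$.

**Losslessness in terms of traces.** Let $Q_k(x)$ be the component of $x^{\otimes k}$ of Hermite degree $k$. Wick's formula gives $\mathbb E\,Q_kQ_k^\top=k!\,d^{-k}S_k$. In particular,
$$\mathbb E\|Q_k\|^2=d^{-k}\,d(d+1)\cdots(d+k-1)\to1.$$
Also $\mathbb E(\|x\|^k-1)^2\to0$. Since $Q_k$ is an orthogonal projection of $x^{\otimes k}$ in $L^2$, it follows that $\mathbb E\|\bar x^{\otimes k}-Q_k\|^2\to0$.

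By dominated convergence over the blocks of $\mathcal H$, we obtain $\mathbb E\|f_k-\sqrt{a_k}\,Q_k\|^2\to0$ for each fixed $k$. For a fresh input, therefore,
$$\big(\mathbb E\|\Pi_Vf_k(x)\|^2\big)^{1/2}=\big(a_k\,k!\,d^{-k}r_k\big)^{1/2}+o(1).$$
Moreover, $\mathbb E\|\Pi_Vf_{>s}(x)\|^2=\sum_{k>s}\mathbb E\|\Pi_Vf_k(x)\|^2$, and Lemma A.1 controls the tail of this sum uniformly. A sequence of learners is thus lossless if and only if
$$r_k=o(d^k)\quad\text{for every }k>s\text{ with }a_k>0. \tag{11}$$
Tight protection has $r_k\le P=o(d^{s+1})$, so it is lossless.

**Lower bound.** Apply Prop. B.4 with $b_k=k$ for $k\le s$ and $b_k=k-s-1$ for $k>s$. Then Ψ is the convex minorant of $\varphi^\circ$.

Choose η with $\alpha(1-\eta)>s$. Exposed pairs have $k-i\le s$, so $d^{-i}P^{\eta-1}\le d^{-k}$ for large $d$. Condition (8) now follows from (11).

**Upper bound.** Use noisy replay with an optimal mixture (4) for $\varphi^\circ$. Define
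$$V_0=\bigoplus_{k\le s}\mathrm{Sym}^k\ \oplus\ \bigoplus_{k>s}\operatorname{span}\Big\{S_k\big((u^\mu)^{\otimes(s+1)}\otimes y\big):\ \mu\le P,\ y\in(\mathbb R^d)^{\otimes(k-s-1)}\Big\}.$$
For $k>s$, we have $r_k\le Pd^{k-s-1}=o(d^k)$, so (11) holds.

Apply (7) with $x=\bar x^\mu$ and $z=\bar u^\mu$. Every term with $i>s$ lies in $V_0$. The leakage of memory μ is therefore at most
$$\sum_{k>s}a_k\Pr\big[\mathrm{Bin}(k,\langle\bar x^\mu,\bar u^\mu\rangle^2)\le s\big].$$
Given the noise level, $\langle\bar x^\mu,\bar u^\mu\rangle^2\to1-D_\mu$ in probability. Hence the expected leakage of $V_0$ is at most $\Psi(R)+o(1)$.

It remains to replace $V_0$ by a subspace of $\mathcal F$. Let $M$ be the compression of $\Pi_{V_0}$ to $\mathcal H_0$, and let $V\subseteq\mathcal H_0$ be its spectral subspace for $(\varepsilon,1]$. On $\mathcal H_0$,
$$M-\varepsilon\,\mathbb I\preceq\Pi_V\preceq M/\varepsilon.$$
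Both $f$ and $f_{>s}$ take values in $\mathcal H_0$. Passing from $V_0$ to $V$ therefore adds at most ε to the leakage and multiplies the fresh-input loss by at most $1/\varepsilon$. Letting $\varepsilon\to0$ sufficiently slowly gives a lossless learner with asymptotic leakage $\Psi(R)$. □
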